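\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Order-Independent Cost Bounds for LMI-Based Predictive Control\\ from Noise-Free Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive controllers based on linear matrix inequalities (LMIs) can be built from data that are not persistently exciting. They minimize an upper bound on the infinite-horizon cost. This paper determines how far that bound can lie from the optimum, for detectable linear time-invariant systems with noise-free data and norm constraints on the input and output. Let the initial state lie in the feasible set of the LMIs shrunk by a factor $\kappa<1$. Let $\chi$ be an explicit index of the mismatch between weights and constraints, equal to the number of inputs plus outputs under Bryson's rule. We prove that the optimal LMI bound is at most $2/(1-\kappa^2)+\chi\kappa^2/(1-\kappa^2)^2$ times the best cost that any causal controller can guarantee for all systems consistent with the data, even if that controller ignores the constraints. The factor does not depend on the system, its order, or the data. We then construct a linear controller that satisfies the constraints and has the smaller factor $1+\chi\kappa^2/(4-4\kappa^2)$. As $\kappa\to0$, its relative excess cost is at most $\exp(-(\pi+o(1))/(\sqrt\chi\,\kappa))$. In the worst case over systems and weights, both factors are sharp up to absolute constants, and no controller improves the constant $\pi$. The upper bounds also hold for input-output data and autoregressive models of a known lag.
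\end{abstract}

\section{Introduction}

Data-driven predictive control computes constrained inputs for an unknown system from recorded trajectories. The schemes derived from the fundamental lemma \cite{Willems,Coulson,Berberich} predict over a finite horizon and need persistently exciting (PE) data. The informativity approach \cite{Informativity,QMI} instead asks for one controller that serves every system consistent with the data. Recent work studies which predictions such data determine \cite{Stevens} and how the feasibility of data-driven predictive control can be certified \cite{ONeill}.

Hu and Liu \cite{HL} combined informativity with the predictive controller of Kothare, Balakrishnan and Morari \cite{Kothare}. At each time, their scheme solves linear matrix inequalities (LMIs) for a gain and an invariant ellipsoid that minimize a bound on the infinite-horizon cost. They prove recursive feasibility, constraint satisfaction and stability without a PE condition. Guarantees of this kind now exist for other uncertainty descriptions as well \cite{Xie}. Hu and Liu also suggest that the infinite horizon should give good performance. In their simulation the scheme has cost $3.9123$, against $3.9103$ for a long-horizon controller that uses over four times as much data. Their theorems do not compare the cost with the optimum.

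There are reasons to expect a large gap. One ellipsoid has to certify both the cost and the constraints, which is the familiar source of conservatism in multiobjective LMI design \cite{Scherer}. Invariant ellipsoids can also overestimate the peak response of a system of order $n$ by a factor approaching $2n-1$; see Feron's example in \cite{Abate}. Performance estimates for finite-horizon predictive control \cite{Grune,Li} involve constants that depend on the system. We know of no earlier suboptimality bound for the LMI scheme that is uniform over systems, even when the model is known. For an unknown system, a uniform bound is what one needs.

This paper proves such a bound for detectable systems and noise-free data. It involves two numbers: an index $\chi$ computed from the weights and constraint limits, and the fraction $\kappa<1$ of the scheme's own feasible set in which the initial state lies. Theorem~\ref{th:lmi} bounds the ratio of the LMI value to the \emph{unconstrained} min-max cost by an explicit function of $\kappa$ and $\chi$, which tends to $1$ as $\kappa\to0$. Theorem~\ref{th:new} gives a controller that solves the LMIs only once and has a better guarantee. Its excess cost is exponentially small in $1/\kappa$, although the unconstrained optimal controller can violate the constraints for arbitrarily small $\kappa$. Theorem~\ref{th:lower} gives lower bounds that match the two ratios up to absolute constants and match the exponential rate exactly.

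The proofs hand the state over gradually from a safe controller to the unconstrained optimal one. Splitting a state between gains is the basis of interpolation methods \cite{Bacic}, and adding autonomous dynamics to an optimal gain is the approach of \cite{Kouvaritakis,Cannon}. What is new here is the hand-over rule and its uniform analysis. The rule was suggested by the analytic cut-off functions used to interpolate Hardy-type spaces \cite{Bourgain,KZ}. It is realized by a rank-one perturbation of a contraction, a device familiar from \cite{Clark}.

Section~\ref{sc:form} describes the setting, and Section~\ref{sc:problem} defines the min-max problem and the LMI scheme. Section~\ref{sc:lmi} bounds the cost of that scheme. Section~\ref{sc:new} develops the improved controller, and Section~\ref{sc:lower} proves the lower bounds. Section~\ref{sc:io} treats input-output data. Section~\ref{sc:case} evaluates the bounds for the weights used in \cite{HL}, and Section~\ref{sc:end} concludes.

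\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ is the Frobenius norm. A contraction is a matrix of norm at most $1$. The symbol $\col$ stacks its arguments, $M^\dagger$ is the pseudo-inverse, and $\preceq$ is the semidefinite order. For a sequence $s$ we write $\hat s(z)=\sum_{k\ge0}s(k)z^k$. The norm $\|f\|_\infty$ is the supremum of $\|f(z)\|$ over $|z|<1$.

\section{Problem Formulation}\label{sc:form}

We study the system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k),
\end{equation}
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$ and $m,p\ge1$. The constraints and the cost are
\begin{gather}
\|u(k)\|\le u_{\max},\qquad \|y(k)\|\le y_{\max},\label{eq:con}\\
J=\sum_{k\ge0}c(k),\qquad c(k)=y(k)^\top Qy(k)+u(k)^\top Ru(k),\nonumber
\end{gather}
where $u_{\max},y_{\max}>0$ and $Q,R\succ0$.

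\begin{assumption}\label{as}
The matrices in \eqref{eq:sys} are unknown, the pair $(C,A)$ is detectable, and all measurements are exact.
\end{assumption}

The weights and limits enter our bounds only through
\begin{equation}\label{eq:chi}
\chi=\frac ba,\qquad a=\min\{\lambda_{\min}(Q)y_{\max}^2,\ \lambda_{\min}(R)u_{\max}^2\},\qquad b=y_{\max}^2\tr Q+u_{\max}^2\tr R.
\end{equation}
Always $\chi\ge m+p\ge2$. Bryson's rule $Q=I/y_{\max}^2$, $R=I/u_{\max}^2$, and any common multiple of it, gives $\chi=m+p$.

We recall two lemmas on contractions.

\begin{lemma}[\cite{Douglas}]\label{le:douglas}
$M_1M_1^\top\preceq M_2M_2^\top$ if and only if $M_1=M_2M_3$ for some contraction $M_3$.
\end{lemma}

\begin{lemma}[\cite{vN,Egervary}]\label{le:dilation}
Let $S$ be a real square contraction.
\begin{enumerate}[(i)]
\item $\|f(S)\|\le\|f\|_\infty$ for every polynomial $f$.
\item For every $k$ there is a real orthogonal matrix $\tilde S$ such that $S^j$ is the leading diagonal block of $\tilde S^j$ for $0\le j\le k$.
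\end{enumerate}
\end{lemma}

\section{Robust Data-Driven Predictive Control Problem}\label{sc:problem}

Let the columns of $U,Y,X,X_+$ be recorded inputs, outputs, states and successor states, from one or several experiments. The systems consistent with them form the set
\[
\Sigma=\{(A,B,C,D):\ X_+=AX+BU,\ Y=CX+DU\}.
\]
No excitation is assumed. Deleting dependent columns does not change $\Sigma$, so we let $\col(X,U)$ have full column rank $T\le n+m$. For $g\in\mathbb R^T$ put
\[
Z=\col(Q^{1/2}Y,R^{1/2}U),\qquad \|g\|_c=\max\{\|Ug\|/u_{\max},\ \|Yg\|/y_{\max}\}.
\]
By \eqref{eq:chi},
\begin{equation}\label{eq:a}
a\|g\|_c^2\le\|Zg\|^2 .
\end{equation}
A \emph{data path} from $x$ is a sequence $g(0),g(1),\dots$ with $Xg(0)=x$ and $Xg(k+1)=X_+g(k)$. Then $(Ug,Xg,Yg)$ is an input-state-output trajectory of every system in $\Sigma$. Its cost is $\sum_k\|Zg(k)\|^2$, and it satisfies \eqref{eq:con} exactly when $\|g(k)\|_c\le1$ for all $k$.

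A \emph{causal controller} chooses $u(k)$ as any function of $k$, $x(0),\dots,x(k)$ and $y(0),\dots,y(k-1)$. It may be nonlinear or adaptive. Let $J_0(x)$ be the infimum, over causal controllers, of $\sup_\Sigma J$ from $x(0)=x$. Let $J_c(x)\ge J_0(x)$ be the same infimum over the controllers that satisfy \eqref{eq:con} for all systems in $\Sigma$. Part (i) of the next lemma extends to causal controllers an observation made for linear gains in \cite{Informativity}.

\begin{lemma}\label{le:paths}
Under Assumption~\ref{as} the following hold.
\begin{enumerate}[(i)]
\item $J_0(x)$ is the infimal cost of a data path from $x$, and $J_c(x)$ is the infimal cost of one that satisfies \eqref{eq:con}.
\item $\mathcal X=\{x:J_0(x)<\infty\}$ is a subspace on which $J_0$ is a quadratic form. There is a linear map $G:\mathcal X\to\mathbb R^T$ such that $g^*(k)=G(X_+G)^kx$ is the optimal data path from $x$. Every data path of finite cost is square summable.
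\item Let $\mathcal V=\{g:Xg,X_+g\in\mathcal X\}$. There are a Euclidean space $\mathcal V_0$ and a linear map $v:\mathcal V\to\mathcal V_0$ such that $v(Gx)=0$, the map $g\mapsto(Xg,v(g))$ is a bijection onto $\mathcal X\times\mathcal V_0$, and
\begin{equation}\label{eq:square}
\|v(g)\|^2=\|Zg\|^2+J_0(X_+g)-J_0(Xg).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every data path is produced by its own input sequence. Conversely, take a causal controller with $\sup_\Sigma J<\infty$. Suppose that $\col(x(j),u(j))\in\im\col(X,U)$ for $j<k$. Then all systems in $\Sigma$ share the same history up to and including $x(k)$ and $u(k)$. If $\col(x(k),u(k))\notin\im\col(X,U)$, choose a row vector that annihilates $\col(X,U)$ but not this vector. Adding multiples of it to a row of $[C,\ D]$ keeps the system in $\Sigma$ and makes $y(k)$ arbitrarily large, a contradiction. By induction the controller produces a data path.

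(ii) Given $x$, the sequence $Zg$ determines the input, hence the state, hence $g$. Each $g(k)$ depends continuously on finitely many terms of $Zg$. So for $x\in\mathcal X$ the square summable sequences $Zg$ of data paths from $x$ form a closed affine subspace of $\ell^2$, parallel to the one for $x=0$. Its element of least norm is unique and linear in $x$. Let $Gx$ be the first term of the corresponding path. Tails of optimal paths are optimal, which gives the formula for $g^*$. Finally, choose $K_o$ with $A-K_oC$ Schur stable. The equation $x(k+1)=(A-K_oC)x(k)+(B-K_oD)u(k)+K_oy(k)$ shows that the state is square summable when $u$ and $y$ are.

(iii) The right side of \eqref{eq:square} is a quadratic form $\Delta$ on $\mathcal V$. By optimality it is nonnegative and vanishes on $\im G$. Hence $\Delta(g)=\Delta(g-GXg)$. On $\mathcal V_0=\mathcal V\cap\ker X$ we have $\Delta(g)\ge\|R^{1/2}Ug\|^2>0$ for $g\ne0$. Give $\mathcal V_0$ the norm $\Delta^{1/2}$ and put $v(g)=g-GXg$.
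\end{proof}

If $\col(X,U)$ is invertible, $UG$ is the linear quadratic regulator (LQR) gain and $J_0$ is the LQR cost. In general, summing \eqref{eq:square} along a data path in $\mathcal V$ gives
\begin{equation}\label{eq:regret}
\sum_k\|Zg(k)\|^2\le J_0(x)+\sum_k\|v(g(k))\|^2 .
\end{equation}

In these coordinates, the problem solved by the LMI scheme at the state $x$ is
\begin{subequations}\label{eq:lmi}
\begin{align}
\eta^*(x)=\inf_{W\succeq0,\ \eta\ge0}\ \eta\quad\text{subject to}\quad& xx^\top\preceq XWX^\top,\label{eq:lmia}\\
&\begin{bmatrix}X_+\\Z\end{bmatrix}W\begin{bmatrix}X_+\\Z\end{bmatrix}^\top\preceq\begin{bmatrix}XWX^\top&0\\0&\eta I\end{bmatrix},\label{eq:lmib}\\
&UWU^\top\preceq u_{\max}^2I,\label{eq:lmic}\\
&YWY^\top\preceq y_{\max}^2I.\label{eq:lmid}
\end{align}
\end{subequations}
The associated gain is $F(W)=UWX^\top(XWX^\top)^\dagger$. Let $\mathcal F$ be the set of states at which \eqref{eq:lmi} is feasible. The constraints are jointly convex in $(x,W,\eta)$, so $\eta^*$ is convex and $\mathcal F$ is convex and symmetric. The condition $x\in\kappa\mathcal F$ is tested by solving \eqref{eq:lmi} at $x/\kappa$.

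\begin{algorithm}[ht]
\caption{LMI-Based Predictive Control Scheme}\label{al:lmi}
\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\State Find $(W_k,\eta_k)$ feasible for \eqref{eq:lmi} at $x(k)$, with $\eta_k\le\eta_{k-1}-c(k-1)$ if $k\ge1$;
\State Apply $u(k)=F(W_k)x(k)$;
\EndFor
\end{algorithmic}
\end{algorithm}

We will see that every minimizer qualifies in step 2. The stated form also covers the case in which the infimum is not attained.

A \emph{certificate} for $(x,\eta)$ consists of matrices $K,S,E$ and a vector $s_0$, of any compatible sizes, such that
\begin{equation}\label{eq:cert}
\begin{gathered}
XKs_0=x,\qquad X_+K=XKS,\qquad ZK=\sqrt\eta\,E,\\
\|s_0\|\le1,\qquad\|\col(S,E)\|\le1,\qquad\|Ks\|_c\le\|s\|\ \text{ for all }s.
\end{gathered}
\end{equation}
For every $s$, the sequence $KS^ks$ is then a data path of cost at most $\eta\|s\|^2$.

\begin{lemma}\label{le:cert}
Problem \eqref{eq:lmi} has a feasible point $(W,\eta)$ at $x$ if and only if $(x,\eta)$ has a certificate. Given $W$, the certificate can be chosen so that $KK^\top\preceq W$, $XKK^\top X^\top=XWX^\top$ and $UK=F(W)XK$.
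\end{lemma}

\begin{proof}
Given a certificate, put $W=KK^\top$. Since $\col(X_+,Z)K=\diag(XK,\sqrt\eta I)\col(S,E)$, Lemma~\ref{le:douglas} gives \eqref{eq:lmib}, and likewise \eqref{eq:lmia}. The last condition in \eqref{eq:cert} is \eqref{eq:lmic}--\eqref{eq:lmid}.

Conversely, write $XWX^\top=MM^\top$ with $M$ of full column rank and put $K=WX^\top(M^\dagger)^\top$. Then $XK=M$ and $UK=F(W)M$. Also $KK^\top=W^{1/2}\Pi W^{1/2}\preceq W$, where $\Pi$ is the orthogonal projector onto $\im W^{1/2}X^\top$. Thus \eqref{eq:lmi} holds with $KK^\top$ in place of $W$, and Lemma~\ref{le:douglas} supplies $s_0$, $S$ and $E$.
\end{proof}

The problem in \cite{HL} is written with multipliers and enforces strict inequalities. The next lemma shows that our bounds on $\eta^*$ apply to it.

\begin{lemma}\label{le:HL}
The infimum of the problem in \cite[Theorem 3]{HL} is at least $\eta^*(x)$. If that problem is feasible at some state, then its infimum equals $\eta^*(x)$ for every $x\in\kappa\mathcal F$ with $\kappa<1$.
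\end{lemma}

\begin{proof}
Let $\Gamma\succ0$ and $F$ be the ellipsoid matrix and the gain in that problem, and put $\tilde W=\col(I,F)\Gamma\col(I,F)^\top$. As shown in \cite{HL} by the matrix Finsler lemma \cite{QMI}, its LMIs say that $xx^\top\preceq\Gamma$, $F\Gamma F^\top\preceq u_{\max}^2I$, and
\begin{align*}
\Xi\tilde W\Xi^\top&\prec\diag(\Gamma,\eta I)&&\text{whenever }\Xi\col(X,U)=\col(X_+,Z),\\
\Xi\tilde W\Xi^\top&\prec y_{\max}^2I&&\text{whenever }\Xi\col(X,U)=Y.
\end{align*}
The matrix $\Xi$ is arbitrary on the orthogonal complement of $\im\col(X,U)$. Hence $\tilde W=\col(X,U)W\col(X,U)^\top$ for some $W\succeq0$. This $W$ satisfies \eqref{eq:lmi} with strict inequalities in \eqref{eq:lmib} and \eqref{eq:lmid}. Conversely, by Lemma~\ref{le:cert}, any such strict solution yields the feasible choice $\Gamma=XWX^\top$, $F=F(W)$.

Let $(W',\eta')$ be a strict solution at some state, and let $(W,\eta)$ be feasible at $x/\sqrt\theta$, where $\kappa^2<\theta<1$. Then $\theta(W,\eta)+(1-\theta)(W',\eta')$ is a strict solution at $x$. The convex function $t\mapsto\eta^*(tx)$ is finite on $[0,1/\kappa]$, so it is continuous at $t=1$. Let $\theta\to1$.
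\end{proof}

\section{Cost of the LMI Scheme Using Input-State-Output Data}\label{sc:lmi}

From now on we write $\beta=\sqrt\chi\,\kappa$. The first result compares the scheme with the best controller that is free to ignore the constraints.

\begin{theorem}\label{th:lmi}
Consider the system \eqref{eq:sys} under Assumption~\ref{as}, with arbitrary input-state-output data. Let $0<\kappa<1$ and $x(0)=x\in\kappa\mathcal F$. Then
\begin{enumerate}[(i)]
\item $J_0(x)\le J_c(x)\le\eta^*(x)\le\psi J_0(x)$, where
\begin{equation}\label{eq:psi}
\psi=\left(\frac{\beta+\sqrt{\beta^2+4(1-\kappa^2)}}{2(1-\kappa^2)}\right)^{2}\le\frac2{1-\kappa^2}+\frac{\chi\kappa^2}{(1-\kappa^2)^2};
\end{equation}
\item Algorithm~\ref{al:lmi} is feasible at all times, satisfies \eqref{eq:con}, drives the state to zero, and has cost at most $\eta_0$, for every system in $\Sigma$. In particular, if the first problem is solved to accuracy $\epsilon$, the closed-loop cost is at most $\psi J_0(x)+\epsilon$.
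\end{enumerate}
\end{theorem}

The proof uses the following hand-over rule. The vector $s(k)$ is the part of the state still assigned to the safe controller. The scalar $w(k)$ is the multiple of the initial state that passes to the optimal controller at time $k$.

\begin{lemma}\label{le:hand}
Let $S$ be a square contraction, $e$ a unit vector and $\tau>0$. Define
\begin{equation}\label{eq:hand}
\begin{aligned}
w(0)&=\frac\tau{1+\tau},& s(0)&=\frac e{1+\tau},\\
w(k+1)&=\frac{2\tau}{1+\tau}\,e^\top Ss(k),\qquad& s(k+1)&=Ss(k)-e\,w(k+1).
\end{aligned}
\end{equation}
\begin{enumerate}[(i)]
\item For any value of $s(k)$, the update satisfies $\|s(k+1)\|^2+w(k+1)^2/\tau\le\|s(k)\|^2$.
\item $\sum_kw(k)^2\le\tau$ and $\sum_ks(k)s(k)^\top\preceq I/(4\tau)$.
\item With $H(z)=e^\top(I+zS)(I-zS)^{-1}e$ and $\Phi_\tau=1/(1+\tau H)$, we have $\hat w=1-\Phi_\tau$ and $\hat s=\Phi_\tau(I-zS)^{-1}e$.
\end{enumerate}
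\end{lemma}

\begin{proof}
Write $s=s(k)$ and $w=w(k+1)$. Since $2e^\top Ss=(1+1/\tau)w$, we have $\|Ss-ew\|^2=\|Ss\|^2-w^2/\tau$. This proves (i). Summing (i) and using $\|s(0)\|^2+w(0)^2/\tau=1/(1+\tau)$ gives the first bound in (ii).

Next, $s(k+1)=S_\tau s(k)$ with $S_\tau=(I-\frac{2\tau}{1+\tau}ee^\top)S$, and
\[
S_\tau S_\tau^\top\preceq\Big(I-\frac{2\tau}{1+\tau}ee^\top\Big)^2=I-4\tau\,s(0)s(0)^\top .
\]
Multiply by $S_\tau^k$ on the left and its transpose on the right, and sum over $k$. The sum telescopes and gives the second bound in (ii).

Finally, \eqref{eq:hand} gives $\hat s=(1-\hat w)(I-zS)^{-1}e$ and $(1+\tau)\hat w=\tau(1+2ze^\top S\hat s)=\tau(1+(H-1)(1-\hat w))$. Thus $\hat w=\tau H(1-\hat w)$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lmi}]
The path $KS^ks_0$ of a certificate satisfies \eqref{eq:con}, so $J_c\le\eta^*$. For the last inequality in (i) we may assume $x\ne0$. Write $J_0=J_0(x)$.

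Take a certificate at $x/\kappa$. Put $e=s_0/\|s_0\|$ and multiply $K$ by $\kappa\|s_0\|$. Then
\begin{equation}\label{eq:safe}
XKe=x,\qquad X_+K=XKS,\qquad\|S\|\le1,\qquad\|Ks\|_c\le\kappa\|s\|.
\end{equation}
Moreover $\im K\subseteq\mathcal V$, because the paths $KS^ks$ have finite cost.

\emph{The path.} Fix $\tau>0$, let $s,w$ be given by \eqref{eq:hand}, and define
\begin{equation}\label{eq:path}
r(0)=w(0)x,\qquad r(k+1)=X_+Gr(k)+w(k+1)x,\qquad g_\tau(k)=Ks(k)+Gr(k).
\end{equation}
Then $Xg_\tau(0)=x$ and
\[
Xg_\tau(k+1)=XKSs(k)-w(k+1)x+X_+Gr(k)+w(k+1)x=X_+g_\tau(k).
\]
So $g_\tau$ is a data path from $x$, and it lies in $\mathcal V$.

\emph{Its peak.} The optimal states $x^*(j)=(X_+G)^jx$ are square summable. Hence
\[
N(r)=\min\Big\{\sum_j\omega_j^2:\ r=\sum_j\omega_jx^*(j)\Big\}
\]
is a positive definite quadratic form on their span. We have $N(x)\le1$, and shifting the coefficients $\omega_j$ gives $N(X_+Gr+wx)\le N(r)+w^2$. Put $V_1(s,r)=\|s\|^2+N(r)/\tau$. By Lemma~\ref{le:hand}(i), the linear update of $(s,r)$ never increases $V_1$. Also $V_1(s(0),r(0))\le1$.

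If $r=\sum_j\omega_jx^*(j)$, then $Gr=\sum_j\omega_jg^*(j)$. By \eqref{eq:a}, $\sum_j\|g^*(j)\|_c^2\le J_0/a$. Two applications of the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:peak}
\|Ks+Gr\|_c^2\le\Big(\kappa\|s\|+\sqrt{N(r)J_0/a}\Big)^2\le(\kappa^2+\sigma)V_1(s,r),\qquad\sigma:=\tau J_0/a .
\end{equation}
In particular $\|g_\tau(k)\|_c^2\le\kappa^2+\sigma$ for all $k$.

\emph{Its cost.} Let $L$ be the matrix of $s\mapsto v(Ks)$ in an orthonormal basis of $\mathcal V_0$, and let $P\succeq0$ be the matrix of the form $s\mapsto J_0(XKs)$. By \eqref{eq:square}, $L^\top L=K^\top Z^\top ZK+S^\top PS-P$. Since $SS^\top\preceq I$, we have $\tr(S^\top PS)\le\tr P$. With \eqref{eq:safe} this yields
\begin{equation}\label{eq:L}
\|L\|_F^2\le\tr(QYKK^\top Y^\top)+\tr(RUKK^\top U^\top)\le b\kappa^2 .
\end{equation}
As $v(g_\tau(k))=Ls(k)$, inequality \eqref{eq:regret} and Lemma~\ref{le:hand}(ii) give
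\begin{equation}\label{eq:cost}
\sum_k\|Zg_\tau(k)\|^2\le J_0+\frac{b\kappa^2}{4\tau}.
\end{equation}

\emph{A certificate.} Suppose $\sigma<1-\kappa^2$, and put
\[
\eta=\frac{J_0+b\kappa^2/(4\tau)}{1-\kappa^2-\sigma}.
\]
Let $\mathcal Z$ be the span of the points $(s(k),r(k))$. It is invariant under the update. Let $V_2(\zeta)$ be the cost of the path generated from $\zeta\in\mathcal Z$. By \eqref{eq:cost}, $V_2$ is finite on a spanning set, so it is a quadratic form on $\mathcal Z$. The form $V=(\kappa^2+\sigma)V_1+V_2/\eta$ is positive definite. If $\zeta=(s,r)$ has successor $\zeta^+$ and $g=Ks+Gr$, then
\[
V(\zeta^+)+\|Zg\|^2/\eta\le V(\zeta),\qquad\|g\|_c^2\le V(\zeta),\qquad V(s(0),r(0))\le1 .
\]
In a basis of $\mathcal Z$ that is orthonormal for $V$, the maps $\zeta\mapsto g$, $\zeta\mapsto\zeta^+$ and $\zeta\mapsto Zg/\sqrt\eta$, together with the initial point, satisfy \eqref{eq:cert}. By Lemma~\ref{le:cert}, $\eta^*(x)\le\eta$.

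If $J_0=0$, let $\tau\to\infty$. Otherwise $\sigma$ is any number in $(0,1-\kappa^2)$, and
\[
\frac{\eta^*(x)}{J_0}\le\frac{1+\beta^2/(4\sigma)}{1-\kappa^2-\sigma}.
\]
Put $t_1=\beta/2$, $t_2=(t_1^2+1-\kappa^2)^{1/2}$ and $\sigma=t_1(t_2-t_1)$. The right side becomes $(t_2-t_1)^{-2}=(t_1+t_2)^2/(1-\kappa^2)^2=\psi$. The inequality in \eqref{eq:psi} follows from $(t_1+t_2)^2\le2t_1^2+2t_2^2$. This proves (i).

\emph{The closed loop.} Statement (ii) follows the usual argument \cite{Kothare,HL}. Let $(W,\eta)$ be feasible at $x(k)$, and take the certificate of Lemma~\ref{le:cert}. The step made by the algorithm is $g(k)=Ks_0$, so \eqref{eq:con} holds. Put $\theta=1-\|Es_0\|^2\in[0,1]$. Then $x(k+1)=XKSs_0$ with $\|Ss_0\|^2\le\theta$, so $(\theta W,\theta\eta)$ is feasible at $x(k+1)$. Since $\theta\eta=\eta-c(k)$, step 2 can always be carried out, and every minimizer qualifies. Summation gives $J\le\eta_0$. The state tends to zero by Lemma~\ref{le:paths}(ii).
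\end{proof}

\begin{remark}
The order of the system drops out in \eqref{eq:L}. Invariance of the ellipsoid cancels the terms that contain $J_0$, and the remaining trace involves only the $m+p$ constrained signals. The form of the constraints is used only through \eqref{eq:a} and the last step of \eqref{eq:L}. Hence Theorem~\ref{th:lmi}, and Theorem~\ref{th:new} below, also hold for symmetric box constraints with diagonal Bryson weights and $\chi=m+p$. In that case \eqref{eq:lmic}--\eqref{eq:lmid} are imposed on the diagonal entries.
\end{remark}

\section{Improved Constrained Control Using Input-State-Output Data}\label{sc:new}

The factor $1/(1-\kappa^2-\sigma)$ above is the price of using one ellipsoid for both cost and constraints. Applying the path $g_\tau$ itself avoids it. For small $\kappa$ we gain much more, because the peak of $g_\tau$ turns out to grow only logarithmically with $\tau$. Define
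\begin{equation}\label{eq:phi}
\varphi=\min\left\{\frac{\beta^2}{4(1-\kappa^2)},\ \frac1{\cosh(\pi/\beta-\pi)-1}\right\},
\end{equation}
where the second entry is omitted if $\beta\ge1$.

\begin{algorithm}[ht]
\caption{Hand-Over Control Scheme}\label{al:new}
\begin{algorithmic}[1]
\State Compute $G$ and $J_0=J_0(x(0))$ from the data. If $J_0=0$, apply $u(k)=UGx(k)$ at all times and skip the remaining steps;
\State Find a feasible point of \eqref{eq:lmi} at $x(0)/\kappa$, and form $K,S,e$ as in \eqref{eq:safe};
\State Set $\tau=b\kappa^2/(4\varphi J_0)$, and generate $s(k)$ by \eqref{eq:hand};
\State At each time $k$, apply $u(k)=UKs(k)+UG\big(x(k)-XKs(k)\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:new}
Consider the system \eqref{eq:sys} under Assumption~\ref{as}, with arbitrary input-state-output data. Let $0<\kappa<1$ and $x(0)=x\in\kappa\mathcal F$. For every system in $\Sigma$, Algorithm~\ref{al:new} satisfies \eqref{eq:con}, drives the state to zero, and has cost at most $(1+\varphi)J_0(x)$. In particular,
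\[
J_0(x)\le J_c(x)\le(1+\varphi)J_0(x).
\]
\end{theorem}

\begin{proof}
If $J_0=0$, the optimal path has $u=0$ and $y=0$, and the claims hold. Otherwise the algorithm produces the path $g_\tau$ of \eqref{eq:path}, with $\sigma=\beta^2/(4\varphi)$. The cost bound is \eqref{eq:cost}, and convergence follows from Lemma~\ref{le:paths}(ii). It remains to verify the constraints.

If $\varphi$ is the first entry of \eqref{eq:phi}, then $\sigma=1-\kappa^2$ and \eqref{eq:peak} applies. So let $\beta<1$ and let $\varphi$ be the second entry. Put $\tau_0=a\beta^2/(2J_0)$. Then
\begin{equation}\label{eq:ratio}
\sqrt{\tau/\tau_0}=(2\varphi)^{-1/2}=\sinh\frac{\pi(1-\beta)}{2\beta}.
\end{equation}
Since $\chi\ge2$, we have $\kappa^2\le\beta^2/2$. By \eqref{eq:peak}, $\|g_t(k)\|_c\le\beta$ for all $k$ and all $t\le\tau_0$. We may therefore assume $\tau>\tau_0$. We claim that
\begin{equation}\label{eq:log}
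\|g_\tau(k)-g_{\tau_0}(k)\|_c\le\frac{2\beta}\pi\arsinh\sqrt{\tau/\tau_0}\qquad\text{for all }k.
\end{equation}
By \eqref{eq:ratio} the right side is $1-\beta$, so the claim completes the proof.

By Lemma~\ref{le:paths}(iii), the data paths in $\mathcal V$ that start at $0$ are the responses of a causal time-invariant linear system to a free input $v$. By \eqref{eq:regret}, its transfer function $\Theta$ from $v$ to $Zg$ satisfies $\|\Theta\|_\infty\le1$. The difference $g_\tau-g_{\tau_0}$ is such a path. By Lemma~\ref{le:hand}(iii), the vector $Z(g_\tau(k)-g_{\tau_0}(k))$ is the coefficient of $z^k$ in
\[
\Theta\,(\Phi_\tau-\Phi_{\tau_0})\,\Omega,\qquad\Omega(z)=L(I-zS)^{-1}e .
\]
This coefficient depends on $S$ only through $e^\top S^je$ and $LS^je$ for $j\le k$. We keep $\Theta$ fixed and replace $(S,e,L)$ by $(\tilde S,\col(e,0),[L,\ 0])$, with $\tilde S$ from Lemma~\ref{le:dilation}(ii). The coefficient and $\|L\|_F$ are unchanged. Since $\tilde S$ is orthogonal, $H$ is now purely imaginary on the unit circle, apart from finitely many poles.

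Let $\langle\cdot\rangle$ denote the mean over the unit circle. For every $t>0$, Lemma~\ref{le:hand} and Parseval's identity give $\langle|1-\Phi_t|^2\rangle\le t$ and $\langle\|\Phi_t\Omega\|^2\rangle\le\|L\|_F^2/(4t)$. Hence
\begin{equation}\label{eq:half}
\big\langle|1-\Phi_t|\,|\Phi_t|\,\|\Omega\|\big\rangle\le\|L\|_F/2 .
\end{equation}
For $t_1,t_2>0$ we have $(t_1t_2)^{-1/2}=\frac2\pi\int_0^{\pi/2}(t_1\cos^2\vartheta+t_2\sin^2\vartheta)^{-1}d\vartheta$. Put $t=t(\vartheta)=(\tau_0^2\cos^2\vartheta+\tau^2\sin^2\vartheta)^{1/2}$. Because $H$ is imaginary, on the circle
\[
|\Phi_\tau-\Phi_{\tau_0}|=\frac{(\tau-\tau_0)|H|}{\sqrt{(1+\tau_0^2|H|^2)(1+\tau^2|H|^2)}}
=\frac{2(\tau-\tau_0)}\pi\int_0^{\pi/2}|1-\Phi_t|\,|\Phi_t|\,\frac{d\vartheta}t .
\]
A Taylor coefficient of a function in the Hardy space is bounded by the mean of its norm on the circle. With \eqref{eq:half} we obtain
\[
\|Z(g_\tau(k)-g_{\tau_0}(k))\|\le\frac{\|L\|_F}\pi\int_0^{\pi/2}\frac{\tau\,d\vartheta}{t(\vartheta)}.
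\]
Let $q=\tau_0/\tau$ and substitute $\xi=\tan\vartheta$. The resulting integral is symmetric under $\xi\mapsto q/\xi$, so
\[
\int_0^{\pi/2}\frac{\tau\,d\vartheta}{t(\vartheta)}=\int_0^\infty\frac{d\xi}{\sqrt{(1+\xi^2)(q^2+\xi^2)}}\le2\int_0^{\sqrt q}\frac{d\xi}{\sqrt{q^2+\xi^2}}=2\arsinh\sqrt{\tau/\tau_0}.
\]
Finally, $\|L\|_F/\sqrt a\le\beta$ by \eqref{eq:L}, and \eqref{eq:a} gives \eqref{eq:log}.
\end{proof}

\section{Lower Bounds}\label{sc:lower}

Fix $\chi\ge2$ and $\kappa\in(0,1)$. In this section, $\sup$ ranges over all systems satisfying Assumption~\ref{as}, of any dimensions, all data, all weights and limits with index $\chi$, and all $x\in\kappa\mathcal F$ with $J_0(x)>0$. Let $J_{\rm cl}(x)$ be the infimal cost of a run of Algorithm~\ref{al:lmi} from $x$.

\begin{theorem}\label{th:lower}
Put $\ell_1=\dfrac{(\chi-1)\kappa^2}{4(1-\kappa^2)}$ and $\ell_2=\dfrac{(\chi-1)\kappa^2}{(1-\kappa^2)^2}$. Then
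\begin{enumerate}[(i)]
\item $\sup J_c/J_0\ge\ell_1$ and $\sup\eta^*/J_0\ge\ell_2$;
\item if $\kappa^2\ge1/2$, then also $\sup J_{\rm cl}/J_c\ge\ell_1$ and $\sup\eta^*/J_c\ge\ell_2$;
\item for fixed $\chi$, $\displaystyle\lim_{\kappa\to0}\sqrt\chi\,\kappa\,\ln\big(\sup J_c/J_0-1\big)=-\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
All examples are Schur stable and have $p=1$ and $Q=u_{\max}=y_{\max}=1$. We take data with $\col(X,U)$ invertible, so every trajectory is a data path. In each example $J_c>0$, and therefore $J_0>0$ by Theorem~\ref{th:new}.

\emph{The system for (i) and (ii).} Let $R=\varrho I_m$ with $\varrho\ge1$ and $m\varrho=\chi-1$; the choice $m=1$ is always possible. Fix positive numbers $\alpha,\kappa_1,\kappa_2$ with $\kappa_1^2+\kappa_2^2=\kappa^2$, a sign $\varsigma$, and a real polynomial $f=\sum_{j=0}^{h}f_jz^j$ with $\|f\|_\infty\le1$. Take $\lambda,\rho\in(0,1)$ and an integer $N\ge1$, and put $k_0=N+hm$.

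For $t\in\mathbb Z$, let $\mathbf e_t$ be the standard basis vector of $\mathbb R^m$ with index $t$ modulo $m$. For $0\le t<N$, let $\gamma_t$ be proportional to $\lambda^t$, with $\sum_{t=0}^{N-1}\gamma_t=\alpha/\kappa_2$. Put $\gamma_{-(h+1)m}=-\alpha/\kappa_2$, and $\gamma_t=0$ for all other $t$. Consider
\begin{equation}\label{eq:exA}
y(k)=\varsigma\kappa_1\mathbf 1_{k=k_0}+\sum_{i=1}^k\rho^i\gamma_{k_0-i}\,\mathbf e_{k_0-i}^\top\big(u(k-i)+d(k-i)\big),\qquad d(k)=\kappa_2\rho^k\mathbf e_k .
\end{equation}
This is a stable system of the form \eqref{eq:sys}. Its state consists of $d$, a delay line that carries the pulse $\varsigma\kappa_1$ to the output, and a finite register, initially zero, of past values of $u+d$.

Under the feedback $u=-d$ the register stays at zero. Let $s$ stack $d$ and the delay line. Then $\|u\|\le\|s\|$ and $|y|\le\|s\|$, and $\|s\|^2$ drops by $(1-\rho^2)\|u\|^2+y^2$ in each step. Initially $\|s\|=\kappa$. For large $\eta$ this is a certificate at $x/\kappa$, so $x\in\kappa\mathcal F$.

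For $u=0$, the sum in \eqref{eq:exA} vanishes unless $k\equiv k_0$ modulo $m$, and then it equals $\kappa_2\rho^k\sum_{t\ge k_0-k}\gamma_t$. At $k=k_0-jm$ with $j\ge1$, this lies in $[0,\alpha\lambda^{jm}]$. At $k=k_0+jm$ it equals $\alpha\rho^k$ for $0\le j\le h$, and zero for $j>h$. So the zero input costs at most
\[
\bar J=\frac{\alpha^2}{1-\lambda^{2m}}+(h+1)(\alpha+1)^2 .
\]
Thus $J_0\le\bar J$. If $\varsigma=-1$ and $\alpha\le1$, the zero input satisfies \eqref{eq:con}, and then $J_c\le\bar J$ too.

Now let $\Lambda=\sum_{j=0}^hf_jy(k_0+jm)$. The input acts with a delay greater than $hm$, so $\Lambda$ is an affine function of $u(0),\dots,u(k_0-1)$ alone. Let $\Lambda_0$ be its constant term, and let $\varrho\nu$ be the squared norm of its linear part. By the Cauchy--Schwarz inequality, every trajectory satisfies
\begin{equation}\label{eq:effort}
\sum_{k<k_0}c(k)\ge(\Lambda_0-\Lambda)^2/\nu .
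\end{equation}
As $\rho\to1$, we have $\Lambda_0\to\varsigma f(0)\kappa_1+f(1)\alpha$. The coefficient of $u(t)$ tends to $\sum_jf_j\gamma_{t-jm}\mathbf e_t^\top$, which does not involve $\gamma_{-(h+1)m}$. Parseval's identity and $\|f\|_\infty\le1$ give $\lim_{\rho\to1}\varrho\nu\le\sum_{t=0}^{N-1}\gamma_t^2$. As $N\to\infty$, this sum tends to $(\alpha/\kappa_2)^2(1-\lambda)/(1+\lambda)$. Letting $\rho\to1$, then $N\to\infty$, then $\lambda\to1$, we obtain
\begin{equation}\label{eq:limit}
\limsup\ \nu\bar J\le\frac{\alpha^4}{4(\chi-1)\kappa_2^2}.
\end{equation}

Consider any certificate for $(x,\eta)$ and its path $KS^ks_0$. By Lemma~\ref{le:dilation}(i),
\[
|\Lambda|=|YKf(S^m)S^{k_0}s_0|\le\|S^{k_0}s_0\| .
\]
The cost before time $k_0$ is at most $\eta(1-\|S^{k_0}s_0\|^2)\le\eta(1-\Lambda^2)$. So \eqref{eq:effort} gives $|\Lambda_0|\le|\Lambda|+\sqrt{\nu\eta}\sqrt{1-\Lambda^2}\le\sqrt{1+\nu\eta}$. Therefore
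\begin{equation}\label{eq:etalow}
\eta^*(x)\ge(\Lambda_0^2-1)/\nu .
\end{equation}

\emph{Proof of (i).} Take $\varsigma=1$ and $f=1$, so that $\Lambda=y(k_0)$ and $\Lambda_0\to\alpha+\kappa_1$. Write $\delta=1-\kappa^2$.

First let $\kappa_1=\kappa^2$, $\kappa_2^2=\kappa^2\delta$ and $\alpha=2\delta$. Then $\alpha+\kappa_1=1+\delta$, while \eqref{eq:con} forces $|\Lambda|\le1$. By \eqref{eq:effort} and \eqref{eq:limit},
\[
\liminf\frac{J_c}{\bar J}\ge\delta^2\,\frac{4(\chi-1)\kappa^2\delta}{16\delta^4}=\ell_1 .
\]
Next let $\omega^2=(1+\kappa^2)/2$, $\kappa_1=\kappa^2/\omega$, $\kappa_2^2=\kappa^2\delta/(2\omega^2)$ and $\alpha=\delta/\omega$. Then $(\alpha+\kappa_1)^2-1=\delta/(2\omega^2)$. By \eqref{eq:etalow} and \eqref{eq:limit},
\[
\liminf\frac{\eta^*}{\bar J}\ge\frac\delta{2\omega^2}\cdot\frac{4(\chi-1)\kappa^2\delta}{2\omega^2}\cdot\frac{\omega^4}{\delta^4}=\ell_2 .
\]
Since $J_0\le\bar J$, statement (i) follows.

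\emph{Proof of (ii).} For $\kappa^2\ge1/2$, both choices above have $\alpha\le1$. Take $\varsigma=-1$, so that $J_c\le\bar J$. Let $f$ be a Fej\'er mean of high order of $(z-\xi)/(1-\xi z)$, with $\xi<1$ close to $1$. Then $\|f\|_\infty\le1$, and $f(0)$ and $f(1)$ are as close as we wish to $-1$ and $1$. The limit of $\Lambda_0$ is thus as close as we wish to $\alpha+\kappa_1$, and the bound on $\eta^*/\bar J$ follows as before.

In any run of Algorithm~\ref{al:lmi}, the state $x(k_0)$ has a certificate. Since $\Lambda$ does not depend on the inputs from time $k_0$ on, it equals $YKf(S^m)s_0$ for that certificate. Hence $|\Lambda|\le1$, and the first calculation in (i) now bounds $J_{\rm cl}/\bar J$.

\emph{Proof of (iii).} By Theorem~\ref{th:new} the upper limit is at most $-\pi$. For the lower limit we adapt Fej\'er's bounded polynomials with large partial sums \cite{Zygmund}. Fix $\epsilon\in(0,1)$ and an integer $l\ge1$ with $(1-\epsilon)^2+8/l^4<1$. Put
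\[
N=\Big\lceil\exp\Big(1+\frac{\pi(1+\epsilon)}{(1-\epsilon)\beta}\Big)\Big\rceil,\qquad k_0=lN,
\]
and define
\begin{gather*}
q_1(z)=\frac1\pi\sum_{j=1}^N\Big(1-\frac jN\Big)\frac{z^j-z^{-j}}j,\qquad q_2(z)=\sum_{|j|<k_0}\frac{k_0-|j|}{k_0^2}\,z^j,\\
f=z^{k_0}\big((1-\epsilon)q_1+q_2/\sqrt\chi\big).
\end{gather*}
Let $z=e^{i\theta}$ with $|\theta|\le\pi$, and put $\xi=N|\theta|/\pi$. The function $q_1/i$ is a Fej\'er mean of a real sawtooth bounded by $1$. Using also $|\sin j\theta|\le j|\theta|$, we get $|q_1|\le\min\{1,\xi\}$. The function $q_2$ is a normalized Fej\'er kernel, so $0\le q_2\le\min\{1,(l\xi)^{-2}\}$. Hence $|f|^2=(1-\epsilon)^2|q_1|^2+q_2^2/\chi$ is at most $3/4$ for $\xi\le1/2$, and at most $(1-\epsilon)^2+8/l^4$ otherwise.

Thus $f$ is a real polynomial of degree less than $2k_0$, with $\|f\|_\infty<1$ and $f(1)=1/\sqrt\chi$. Its coefficients satisfy
\begin{equation}\label{eq:partial}
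\sum_{j\le k_0}f_j\le\frac1{\sqrt\chi}-\frac{1-\epsilon}\pi(\ln N-1)\le\frac1{\sqrt\chi}-\frac{1+\epsilon}\beta .
\end{equation}
By the Fej\'er--Riesz theorem there is a real polynomial $\tilde f$ of degree less than $2k_0$, with no zeros in $|z|\le1$, such that $|f|^2+|\tilde f|^2=1$ on the circle and $\tilde f(1)>0$.

Let $m=1$ and $R=\chi-1$, and consider the stable system
\[
\hat y=\hat d+\sqrt R\,(f/\tilde f)(\hat u-\hat d),\qquad d(k)=\kappa\rho^k,\quad 0<\rho<1 .
\]
Its state consists of $d$ and the state of the filter, initially zero. The feedback $u=d$ gives $y=d$, which is a one-dimensional certificate at $x/\kappa$. So $x\in\kappa\mathcal F$.

The trajectories of finite cost are $(\hat y,\sqrt R\,\hat u)=(1,\sqrt R)\hat d+(f,\tilde f)\hat v$ with $v\in\ell^2$. Put $q=f+\sqrt R\tilde f$. Taking the inner product with $d$ is the same as evaluating at $z=\rho$ and multiplying by $\kappa$. Therefore, in $\ell^2$ norms,
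\[
J=\big(\chi-q(\rho)^2\big)\|d\|^2+\|v+q(\rho)d\|^2 .
\]
It follows that $J_0=\kappa^2(\chi-q(\rho)^2)/(1-\rho^2)$ and that the optimal output is $\hat y^*=(1-q(\rho)f)\hat d$. Moreover, every trajectory has $J-J_0\ge|y(k_0)-y^*(k_0)|^2$.

We have $q(1)=\sqrt\chi=\|q\|_\infty$. As $\rho\to1$, Bernstein's inequality gives $J_0\to\kappa^2q(1)q'(1)\le2k_0\beta^2$. By \eqref{eq:partial},
\[
y^*(k_0)\to\kappa-\beta\sum_{j\le k_0}f_j\ge1+\epsilon .
\]
Since \eqref{eq:con} requires $|y(k_0)|\le1$, we conclude that $\sup J_c/J_0-1\ge\epsilon^2/(2lN\beta^2)$. The lower limit in (iii) is therefore at least $-\pi(1+\epsilon)/(1-\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\begin{remark}
All four ratios are at least $1$. Since $\chi\ge2$, we have $1+\varphi\le3\max\{1,\ell_1\}$ and $\psi\le6\max\{1,\ell_2\}$. For fixed $\kappa$, both $(1+\varphi)/\ell_1$ and $\psi/\ell_2$ tend to $1$ as $\chi\to\infty$. The case $\varrho=1$ shows that the growth with the number of inputs is unavoidable even under Bryson's rule.
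\end{remark}

\begin{remark}
The hypothesis $x\in\kappa\mathcal F$ cannot be weakened to the existence of some input that meets the constraints with margin $\kappa$. Let $m=p=1$, with unit weights and limits. For $N$ a power of $2$, let a delay line emit $d(0),\dots,d(N-1)$, equal to $\kappa$ times the Rudin--Shapiro signs, so that $\|\hat d\|_\infty^2\le2N\kappa^2$ \cite{Rudin}. Let $y$ be the convolution of $u+d$ with the sequence $2d(N-i)/(N\kappa^2)$, $1\le i\le N$, whose squared norm is $4/(N\kappa^2)$. The input $u=-d$ has peak $\kappa$ and gives $y=0$. The zero input costs at most $8$ and gives $y(N)=2$. Achieving $y(N)\le1$ costs at least $N\kappa^2/4$. So $J_c/J_0\ge N\kappa^2/32$, which grows with the order. The order-independent bounds are a consequence of the invariant ellipsoid.
\end{remark}

\section{Cost Bounds Using Input-Output Data}\label{sc:io}

Suppose now that the order $n$ is known and only $u$ and $y$ are measured. As in \cite{HL}, we use the window
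\[
\bar x(k)=\col\big(u(k-n),\dots,u(k-1),y(k-n),\dots,y(k-1)\big),\qquad k\ge n .
\]
By the Cayley--Hamilton theorem, the system \eqref{eq:sys} obeys an autoregressive model $y(k)=\bar C\bar x(k)+\bar Du(k)$. Form $X$ and $X_+$ from recorded windows and their successors. Let $\bar\Sigma$ be the set of all pairs $(\bar C,\bar D)$ with $Y=\bar CX+\bar DU$. Define $J_0$, $J_c$ and $\mathcal F$ as before, with $\bar x$ and $\bar\Sigma$ in place of $x$ and $\Sigma$.

\begin{corollary}\label{co:io}
Consider any system \eqref{eq:sys} with arbitrary noise-free input-output data. Let $0<\kappa<1$ and $\bar x(n)\in\kappa\mathcal F$, and start the algorithms at time $n$. Then the conclusions of Theorems~\ref{th:lmi} and~\ref{th:new} hold for the state $\bar x$ and the set $\bar\Sigma$, with the same $\psi$ and $\varphi$. In particular, the input and the output tend to zero.
\end{corollary}

\begin{proof}
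Each model in $\bar\Sigma$ is a system of the form \eqref{eq:sys} with state $\bar x$. It is detectable, because $n$ steps of zero input and zero output empty the window. The proof of Lemma~\ref{le:paths}(i) applies with $[\bar C,\ \bar D]$ in place of $[C,\ D]$. The remaining proofs use the model set only through Lemma~\ref{le:paths}.
\end{proof}

\begin{remark}
Since the bounds do not involve the order, they are unaffected by the large dimension $n(m+p)$ of the window. Allowing singular ellipsoids in \eqref{eq:lmi} matters here. The windows span a space of dimension at most $n+nm$, so for $p\ge2$ the matrix $XWX^\top$ is singular and \eqref{eq:lmib} cannot hold strictly. This rank deficiency is discussed in \cite{Alsalti}.
\end{remark}

\section{Case Study}\label{sc:case}

The batch reactor in \cite{HL} has $m=p=2$, $Q=10I$, $R=I$, $y_{\max}^2=0.2$ and $u_{\max}^2=2$. These weights are twice those of Bryson's rule, and \eqref{eq:chi} gives $a=2$, $b=8$ and $\chi=4$. The bounds become
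\[
\psi=\frac1{(1-\kappa)^2},\qquad1+\varphi\le\frac1{1-\kappa^2}.
\]
Table~\ref{tab} lists some values. They are evaluations of \eqref{eq:psi} and \eqref{eq:phi}, not simulation results. They hold for every detectable system with these weights and limits, for every noise-free data set, and for every initial state in $\kappa\mathcal F$.

\begin{table}[ht]
\centering
\caption{Guaranteed cost relative to the unconstrained min-max cost for $\chi=4$, rounded up.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\kappa$&$0.1$&$0.2$&$0.5$&$0.9$\\
\midrule
Algorithm~\ref{al:lmi}: $\psi$&$1.24$&$1.57$&$4$&$100$\\
Algorithm~\ref{al:new}: $1+\varphi$&$1.000007$&$1.019$&$1.34$&$5.27$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sc:end}

For detectable systems and noise-free data, LMI-based predictive control is within an explicit factor of the unconstrained min-max optimum on every fraction $\kappa<1$ of its feasible set. The factor depends only on $\kappa$ and on the index $\chi$ of the weights and limits. A linear hand-over controller has a smaller factor, and its excess cost decays at the best possible exponential rate as $\kappa\to0$.

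One gap remains. As $\kappa\to1$, the worst-case ratio for the LMI value is of order $(1-\kappa)^{-2}$. For the closed-loop cost of Algorithm~\ref{al:lmi} with optimal solves, we have shown only that the worst-case ratio lies between the orders $(1-\kappa)^{-1}$ and $(1-\kappa)^{-2}$. Noisy data are not covered.

\end{document}
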